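# One-Sided Maximal Inequalities and Empirical Central Limit Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that chaining with brackets needs no truncation. For a stationary sequence and a class with finite bracketing entropy integral, tightness follows from a maximal inequality for the *lower* deviations of finitely many *nonnegative* functions, together with a finite-dimensional condition that is automatic when the limit laws are symmetric. This strictly extends the criterion of Dedecker and Louhichi. We give two applications, each with an optimal mixing rate. If $\beta(k)=O(1/k)$, the bracketing central limit theorem holds in a Banach lattice of functions between $\mathbb L^\infty$ and $\mathbb L^1$ if and only if the ordinary central limit theorem holds for each function of the lattice. If the nonuniform coefficients $\phi_{\infty,1}$ are summable, Ossiander's $\mathbb L^2$ condition implies weak convergence, to a limit that is Gaussian in the ergodic case. This proves a stronger form of a conjecture of Dedecker and Louhichi. We also find the exact rate of $\phi_{\infty,1}$ for brackets in $\mathbb L^p$, $2<p\le\infty$.

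## 1 Introduction

For independent observations, Ossiander [15] proved that a class of functions is Donsker when the square root of its $\mathbb L^2$ entropy with bracketing is integrable. The proof, like that of Bass [2] for set-indexed sums, truncates the links of a chain at levels dictated by Bernstein's inequality. Andersen, Giné, Ossiander and Zinn [1] later replaced entropy by majorizing measures.

Doukhan, Massart and Rio [9] carried the method over to absolutely regular sequences with summable coefficients. They measure brackets in a norm $\|.\|_{2,\beta}$ that depends on the mixing rate. For uniformly bounded classes, Rio ([20], Chapter 8) obtained a different condition, in a weighted $\mathbb L^1$ norm, which is better for sets and worse for smooth functions.

Dedecker and Louhichi [7] isolated the hypotheses under which adaptive truncation works. Their Theorem 3.3 asks for two-sided maximal inequalities for bounded functions, and for two families of truncation levels. They applied it to nonuniform $\phi$-mixing sequences and left a conjecture about these. Bracketing has since been studied under strong mixing [3], [6], under long-range dependence [5] and without stationarity [16]. Pouzo [19] obtained bounds under general mixing conditions with another measure of complexity. The recent paper [6] still relies on the truncation scheme of [9].

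Our starting point is that, along nested brackets, the upper functions decrease and the lower functions increase. Every link of the two resulting chains is therefore nonnegative, and it turns out that only its lower deviations matter. These are much better behaved than upper deviations, since a large value or a long cluster can only increase a sum of nonnegative terms. We obtain the following results.

1. A tightness criterion (Theorem 3.4) that contains Theorem 3.3 of [7] and applies in cases where the hypotheses of that theorem fail. Under a stronger one-sided inequality, it also covers classes that only satisfy a condition of majorizing measure type.
2. When $\beta(k)=O(1/k)$, a characterization of the complete lattice norms, between $\mathbb L^\infty$ and $\mathbb L^1$, for which Ossiander's theorem holds (Theorem 5.1). It contains the central limit theorem of [9], and it fails under every rate that is not $O(1/k)$.
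3. For each $p\in[2,\infty]$, the exact rate of $\phi_{\infty,1}$ under which $\mathbb L^p$ bracketing gives weak convergence (Theorem 5.3). The case $p=2$ settles the conjecture of [7].

Section 2 fixes the notation and Section 3 states the main theorem. Section 4 verifies its hypotheses for mixing sequences, and Section 5 draws the limit theorems. The chaining argument is in Section 6. The Appendix contains three counterexamples.

## 2 Notation and weak convergence in $\ell^\infty(\mathcal F)$

Throughout, $X=(X_i)_{i\in\mathbb Z}$ is a strictly stationary sequence in a Polish space, with marginal law $P$. We put $\mathcal M_i=\sigma(X_s,s\le i)$ and $\mathbb E_i=\mathbb E(\cdot|\mathcal M_i)$. For an integrable function $g$ and a finite set $I$ of integers, write
$$\bar g=g-Pg,\qquad S_I(g)=\sum_{s\in I}\bar g(X_s),\qquad S_n(g)=S_{[1,n]}(g),\qquad Z_n(g)=\frac{S_n(g)}{\sqrt n}.$$
We set $x_+=\max(x,0)$, $x_-=\max(-x,0)$ and $H(k)=\max(1,\log k)$. Probabilities and expectations of nonmeasurable suprema are outer ones.

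The process $Z_n$ is *asymptotically $\|.\|$-equicontinuous* on a class $\mathcal F$ if, for every $\epsilon>0$,
$$\lim_{\delta\to0}\limsup_{n\to\infty}\mathbb P\Big(\sup_{f,f'\in\mathcal F,\ \|f-f'\|\le\delta}|Z_n(f)-Z_n(f')|>\epsilon\Big)=0 .$$
If in addition $(\mathcal F,\|.\|)$ is totally bounded and the finite-dimensional laws converge, then $Z_n$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight limit ([23], Section 1.5). We call $\mathcal F$ a *Donsker class* when $Z_n$ converges weakly to a tight centered Gaussian process. Degenerate normal laws are allowed.

## 3 From lower deviations to tightness

We work in the spaces of [7].

**Definition 3.1.** An *$\mathcal L$-space* is a normed space $(L,\|.\|)$ of real measurable functions, containing the bounded ones, with two properties.

1. For some constants $a_1,a_2$, one has $\|f\|_1\le a_1\|f\|$ and $\|f\|\le a_2\|f\|_\infty$.
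2. If $g\in L$ and $f$ is measurable with $|f|\le|g|$, then $f\in L$ and $\|f\|\le\|g\|$.

**Definition 3.2.** A bracket $[l,u]$, with $l\le u$ in $L$, is the set of functions lying between $l$ and $u$. Its size is $\|u-l\|$. Let $\mathbb H(\mathcal F,x,\|.\|)$ be the logarithm of the least number of brackets of size at most $x$ that cover $\mathcal F$. The *entropy condition* is
$$\int_0^1\sqrt{\mathbb H(\mathcal F,x,\|.\|)}\,dx<\infty. \tag{3.1}$$
The *majorizing condition* asks for partitions $(\mathcal A_k)_{k\ge0}$ of $\mathcal F$, each refining the previous one, with $|\mathcal A_k|\le2^{2^k}$. Each cell must lie in a bracket, and the sizes $\delta_k(f)$ of the brackets attached to the cells containing $f$ must satisfy
$$\lim_{k\to\infty}\ \sup_{f\in\mathcal F}\sum_{j\ge k}2^{j/2}\delta_j(f)=0. \tag{3.2}$$

Condition (3.2) is the generic chaining counterpart of (3.1), and is weaker (compare [22]).

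Call a sequence $(\mathcal G_k)_{k\ge0}$ *admissible* if each $\mathcal G_k$ consists of at most $2^{2^k}$ nonnegative functions in the unit ball of $L$. For such a sequence, put
$$\xi_{n,k}=2^{-k/2}\max_{g\in\mathcal G_k}Z_n(g)_- .$$

**Definition 3.3.** We consider three conditions. In each, $C$ is a finite constant that does not depend on $n$ or on the sets of functions.

**(L)** For every $n$ and every finite set $\mathcal G\subset L$ of nonnegative functions of norm at most $\delta$,
$$\mathbb E\Big(\max_{g\in\mathcal G}Z_n(g)_-\Big)\le C\delta\sqrt{H(|\mathcal G|)} .$$

**(L\*)** For every $n$ and every admissible sequence, $\mathbb E(\sup_k\xi_{n,k})\le C$.

**(U)** Given a measurable envelope $F$ of $\mathcal F$: for every $t>0$ and every finite set $\mathcal G\subset L$ of functions with $0\le g\le2F$ and $\|g\|\le\delta$,
$$\limsup_{n\to\infty}\mathbb P\Big(\max_{g\in\mathcal G}Z_n(g)>t\Big)\le \frac{C\delta\sqrt{H(|\mathcal G|)}}{t}.$$

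The least $k\ge0$ with $|\mathcal G|\le2^{2^k}$ satisfies $2^k\le3H(|\mathcal G|)$. Hence (L) is equivalent to a uniform bound on $\mathbb E\xi_{n,k}$, and (L\*) implies (L).

**Theorem 3.4.** *Let $\mathcal F$ be a subset of an $\mathcal L$-space $L$. Assume either (L) and (3.1), or (L\*) and (3.2). Then:*

1. *$\sup_n\mathbb E\big(\sup_{f\in\mathcal F}|Z_n(f)|\big)<\infty$.*
2. *If (U) holds, $Z_n$ is asymptotically $\|.\|$-equicontinuous on $\mathcal F$.*
3. *If $Z_n(g)$ converges in distribution to a symmetric law for each $g\in L$, then (U) holds and $Z_n$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight limit.*

The proof is in Section 6. We first compare the statement with Theorem 3.3 of [7]. The four conditions of that theorem provide levels $m=m(n,\delta,k)$ and $M=M(n,\delta,k)$ with the following properties. Here $\mathcal G$ is any set of at most $k$ centered functions of norm at most $\delta$.

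* (C1) $\mathbb E\max_{\mathcal G}|Z_n(g)|\le2C_1\delta\sqrt{H(k)}$ if the elements of $\mathcal G$ are bounded by $m$.
* (C2) $\sqrt n\|g\mathbf 1_{4g>m}\|_1\le C_2\delta\sqrt{H(k)}$ whenever $\|g\|\le\delta$.
* (C3) $\mathbb E\max_{\mathcal G}|Z_n(g)|\le C_3\delta\sqrt{H(k)}+o(1)$ as $n\to\infty$, if the elements of $\mathcal G$ are bounded by $M$.
* (C4) $\sqrt n\|F\mathbf 1_{4F>M}\|_1\to0$ as $n\to\infty$.

Property (C1) is only the diagonal case $l=k$ of Condition 1 in [7], and we omit the monotonicity requirements made there.

**Proposition 3.5.** *(C1) and (C2) imply (L), and (C3) and (C4) imply (U). There is a sequence $X$ for which (L\*) and (U) hold in $\mathbb L^2(P)$, while no levels satisfy (C1) and (C2) in that space.*

*Proof.* Let $\mathcal G$ consist of $k$ nonnegative functions of norm at most $\delta$. Take the levels at $(n,\delta',k)$, with $\delta'=(1+a_1a_2)\delta$.

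The function $g'=g\mathbf 1_{4g\le m}$, once centered, has norm at most $\delta'$ and is bounded by $m$. Since $g-g'\ge0$,
$$Z_n(g)_-\le|Z_n(g')|+\sqrt n\|g\mathbf 1_{4g>m}\|_1 .$$
So (C1) and (C2) give (L).

If moreover $g\le2F$ on $\mathcal G$, then (C3) applies to the centered versions of $g\mathbf 1_{4F\le M}$. Also
$$\mathbb E\max_{\mathcal G}|Z_n(g\mathbf 1_{4F>M})|\le4\sqrt n\|F\mathbf 1_{4F>M}\|_1\to0 .$$
Markov's inequality gives (U). The example is in Section 7.1. ∎

**Remark 3.6.** Under (L), the proof only uses that the square root is increasing and subadditive. As in Remark 3.6 of [7], it may be replaced by any such function in (L), (U) and (3.1).

**Remark 3.7.** We do not claim that (L) is necessary in general. Proposition 4.2 shows that it is necessary for assertion 1, already for singletons, when $\beta(k)=O(1/k)$ and $L$ is complete.

## 4 From mixing to one-sided inequalities

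### 4.1 Independent variables

**Lemma 4.1.** *Condition (L\*) holds if there is a constant $K$ such that, for all $n$, all $\lambda\ge1$ and all $g\ge0$ with $\|g\|\le1$,*
$$\mathbb E\exp(-\lambda Z_n(g))\le\exp(K\lambda^2). \tag{4.1}$$

*Proof.* Taking $\lambda=2^{k/2}$ gives $\mathbb P(\xi_{n,k}>x)\le\exp(2^k(1+K-x))$ for $x>0$. Sum over $k$ and integrate over $x\ge K+2$. ∎

For i.i.d. variables, the inequality $e^{-x}\le1-x+x^2/2$ on $[0,\infty)$ gives (4.1) in $\mathbb L^2(P)$ with $K=1/2$. This bound is classical; see Maurer [14]. Theorem 3.4 thus contains Ossiander's theorem. It does not recover the weak-$\mathbb L^2$ brackets of [1].

### 4.2 Absolutely regular sequences

For $k\ge1$, let $\beta(k)$ be the expected total variation distance between the conditional law of $(X_s)_{s\ge k}$ given $\mathcal M_0$ and its unconditional law. Here the distance is the supremum over events. In particular, $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|\le\beta(k)$ for $A\in\mathcal M_0$ and $B\in\sigma(X_s,s\ge k)$.

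**Proposition 4.2.** *Assume that $\beta(k)=O(1/k)$, and let $L$ be a complete $\mathcal L$-space. Then (L) holds if and only if $(Z_n(g))_{n\ge1}$ is bounded in probability for each $g\in L$. If $\sum\beta(k)<\infty$, these properties are also equivalent to (L\*).*

We need two lemmas. The first is the uniform boundedness principle and uses no mixing.

**Lemma 4.3.** *Let $L$ be complete, and let $(Z_n(g))_{n\geq1}$ be bounded in probability for each $g\in L$. Then there is a $t$ such that $\mathbb P(|Z_n(g)|>t)\le1/16$ for all $n$ and all $g$ with $\|g\|\le1$.*

*Proof.* Each $Z_n$ is continuous from $L$ to $\mathbb L^1(\mathbb P)$. So the sets $\{g:\sup_n\mathbb P(|Z_n(g)|>j)\le1/32\}$, $j\ge1$, are closed, and they cover $L$. By Baire's theorem one of them contains a ball. Take differences and rescale. ∎

**Lemma 4.4.** *Let $n,q,N$ be positive integers with $N\beta(q)\le1/16$. There is a random variable $D\geq0$ with $\mathbb ED\le4\lceil n/q\rceil\beta(q)$ and the following property. Suppose that $g\ge0$ and $\lambda\ge qPg$ satisfy*
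$$\mathbb P(|S_m(g)|>\lambda)\le1/16\quad\text{for all }m\le Nq .$$
*Then there is a random variable $\nu(g)\geq0$ such that*
$$S_n(g)_-\le6\lambda(\nu(g)+D)\qquad\text{and}\qquad\mathbb E(3/2)^{\nu(g)}\le3^{1+n/(Nq)}.$$

The important point is that $D$ does not depend on $g$.

*Proof.* Write $S(i,j)=S_{(iq,jq]}(g)$. Since $g\ge0$, a sum of $\bar g(X_s)$ over at most $q$ indices is at least $-\lambda$.

*Step 1.* We show that
$$\mathbb P\Big(\min_{1\le j\le N}S(0,j)<-4\lambda\Big)\le\frac14. \tag{4.2}$$
For $1\le j<N$, let $E_j$ be the event that $j$ is the largest index with $S(j,N)>3\lambda$. These events are disjoint, and $E_j$ depends only on $(X_s)_{s>jq}$.

The event $E'_j=\{S(0,j-1)\ge-\lambda\}$ belongs to $\mathcal M_{(j-1)q}$ and has probability at least $15/16$. On $E_j\cap E'_j$ we have $S(0,N)>\lambda$. Therefore
$$\frac1{16}\ge\sum_j\mathbb P(E_j\cap E'_j)\ge\frac{15}{16}\,\mathbb P\Big(\bigcup_jE_j\Big)-N\beta(q),$$
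and $\mathbb P(\bigcup E_j)\le2/15$. Outside $\bigcup E_j\cup\{S(0,N)<-\lambda\}$, we have $S(0,j)=S(0,N)-S(j,N)\ge-4\lambda$ for $1\le j\le N$. Since $2/15+1/16<1/4$, this proves (4.2).

*Step 2.* Call $j\ge0$ *bad* if the conditional law of $(X_s)_{s>(j+1)q}$ given $\mathcal M_{jq}$ is at distance more than $1/4$ from its unconditional law, and *good* otherwise. Let $D$ count the bad $j$ with $jq<n$. Markov's inequality gives the bound on $\mathbb ED$.

Define stopping times for $(\mathcal M_{jq})_{j\geq0}$, starting from $T_0=0$. Suppose that $T_i=j$.

* If $j$ is bad, put $T_{i+1}=j+1$.
* If $j$ is good, put $T_{i+1}=j+1+h$. Here $h$ is the first integer in $[1,N]$ with $S(j+1,j+1+h)<-4\lambda$, and $h=N$ if there is none. The step is called *long* when $h=N$.

By (4.2), a step that starts at a good index is long with conditional probability at least $3/4-1/4=1/2$.

Any initial portion of $(T_iq,T_{i+1}q]$ contributes at least $-6\lambda$ to the sum. Indeed, its first block and its last, possibly incomplete, block each contribute at least $-\lambda$. The blocks between them contribute at least $-4\lambda$ in total. Hence $S_n(g)\ge-6\lambda(\nu(g)+D)$, where $\nu(g)$ counts the steps with $T_i$ good and $T_iq<n$.

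Give each of these steps the factor $1/2$ if it is long and $3/2$ otherwise. Each factor has conditional expectation at most $1$, so their product has expectation at most $1$. At most $1+n/(Nq)$ of these steps are long. The product is therefore at least $(3/2)^{\nu(g)}3^{-1-n/(Nq)}$. ∎

*Proof of Proposition 4.2.* Under (L), $\mathbb E|Z_n(g)|=2\mathbb EZ_n(g)_-$ is bounded for $g\ge0$, and hence for every $g\in L$.

Conversely, take $t\ge a_1$ as in Lemma 4.3, and $B\ge1$ with $k\beta(k)\le B$ for all $k$. Fix $n$ and an admissible sequence, and put $x_k=\sqrt{n/2^k}$. If $x_k<16B$, positivity gives $\xi_{n,k}\le a_1x_k\le16Ba_1$.

If $x_k\ge16B$, apply Lemma 4.4 with
$$q=q_k=\lceil x_k\rceil,\qquad N=\lfloor q/(16B)\rfloor,\qquad\lambda=tq .$$
Its hypotheses hold for every $g\in\mathcal G_k$, because $Nq\le q^2$ and $Pg\le a_1$. Moreover $q\le2x_k$, $N\ge q/(32B)$ and $n\le2^kq^2$. Writing $\nu_k=\max_{\mathcal G_k}\nu(g)$ and $D_k$ for the variable $D$, we obtain
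$$\xi_{n,k}\le12t\,2^{-k}(\nu_k+D_k),\qquad 2^{-k}\mathbb ED_k\le8q_k\beta(q_k)\le8B,$$
$$\mathbb P(\nu_k>y2^k)\le\big(2\cdot3^{33B}(2/3)^y\big)^{2^k}.$$
The last bound shows that $\mathbb E\sup_k2^{-k}\nu_k$ is bounded in terms of $B$. This gives (L).

Each interval $[2^i,2^{i+1})$ contains at most two of the $x_k$, so $\sum_kq_k\beta(q_k)\le16\sum_{j\ge1}\beta(j)$. When this is finite, $\mathbb E\sup_k2^{-k}D_k$ is bounded as well, which gives (L\*). ∎

Step 1 is an Ottaviani inequality with gaps, a device used under strong mixing by Bücher [4]; see also [6]. Here it is run backwards in time, so that positivity controls the gap. The repeated stopping in Step 2 is in the spirit of Hoffmann-Jørgensen [11].

### 4.3 Nonuniform $\phi$-mixing sequences

Put $\phi(0)=1$ and, for $k\ge1$,
$$\phi(k)=\phi_{\infty,1}(k)=\sup_{s\ge k}\ \sup_A\|\mathbb P(X_s\in A|\mathcal M_0)-P(A)\|_\infty .$$
These coefficients involve a single future observation, and their decay does not even imply ergodicity. As the state space is Polish, the conditional law of $X_s$ given $\mathcal M_i$ is almost surely within total variation distance $\phi(s-i)$ of $P$.

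For $p\in[2,\infty]$, set $r=p/(2p-2)$, with $r=1/2$ when $p=\infty$. We assume that
$$\Phi:=1+\sum_{k\ge1}k^{r-1}\phi(k)<\infty. \tag{4.3}$$
This reads $\sum\phi(k)<\infty$ for $p=2$, and $\sum\phi(k)/\sqrt k<\infty$ for $p=\infty$.

**Proposition 4.5.** *Under (4.3), inequality (4.1), and hence (L\*), holds in $\mathbb L^p(P)$.*

In this subsection, $C$ denotes constants that depend only on $p$ and $\Phi$. Put $t_\ell=\ell^{r-1/2}$, and let $\mathcal B_\ell$ be the set of $g$ with $0\le g\le t_\ell$ and $\|g\|_p\le1$. For finite $p$,
$$t_\ell^{\,p}=\ell^{\,r},\qquad t_\ell^{\,p-1}=\sqrt\ell,\qquad P(g-t_\ell)_+\le\ell^{-1/2}\quad\text{if }g\geq0,\ \|g\|_p\le1. \tag{4.4}$$
For real $W\ge1$ we have $\sum_{0\le k\le W}\phi(k)\le\Phi W^{1-r}$. Hence, for $0\le h\le M$,
$$\sum_{i\le s\le i+W}|\mathbb E_i\bar h(X_s)|\le M\Phi W^{1-r}. \tag{4.5}$$
Finally, since $\phi$ is nonincreasing, the numbers $\epsilon_j=2^{jr}\phi(2^j)$ satisfy $\sum_{j\ge0}\epsilon_j\le2\Phi$.

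**Lemma 4.6.** *There are constants $C$ and $c\in(0,1]$ such that, for all integers $1\le m\le\ell$ and all $g\in\mathcal B_\ell$,*
$$\mathbb E_0S_m(g)^2\le C\ell\qquad\text{and}\qquad\mathbb E_0\exp\big(c|S_m(g)|/\sqrt\ell\big)\le4\quad\text{a.s.}$$

*Proof.* Fix $N$. Let $V$ be the least number in $[1,\infty)$ such that $\mathbb E_0S_m(g)^2\le V^2\ell$ almost surely, for all $m\le\ell\le N$ and $g\in\mathcal B_\ell$. We shall prove that $V^2\le CV$. Fix such $m$, $\ell$ and $g$.

*Exponential moments in terms of $V$.* We use the John–Nirenberg inequality for martingales ([10], Chapter III). There is an absolute constant $c_0\in(0,\log2]$ such that, if a martingale satisfies $\mathbb E_i(M_m-M_{i-1})^2\le B^2$ for $1\le i\le m$, then $\mathbb E_0\exp(c_0|M_m-M_0|/B)\le2$.

Take $M_i=\mathbb E_iS_m(g)$. By (4.5), $|M_0|\le\Phi\sqrt\ell$. Also
$$M_m-M_{i-1}=\bar g(X_i)+S_{(i,m]}(g)-\mathbb E_{i-1}S_{[i,m]}(g).$$
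By stationarity and (4.5), we may take $B=(2+\Phi)V\sqrt\ell$. Therefore
$$\mathbb E_0\exp\Big(\frac{c_0|S_m(g)|}{(2+\Phi)V\sqrt\ell}\Big)\le4,\qquad\mathbb E_0S_m(g)^4\le CV^4\ell^2. \tag{4.6}$$

*Decomposition of the square.* Put $\theta_j=t_{2^j}$, $g'_j=g\wedge\theta_j$ and $g''_j=g-g'_j$. Let
$$I(s,j)=\{u\ge1:2^j\le s-u<2^{j+1}\}.$$
Then $S_m(g)^2=\sum_{s=1}^m\bar g(X_s)^2+2(\Sigma_1-\Sigma_2+\Sigma_3)$, where
$$\Sigma_1=\sum_{s,j}S_{I(s,j)}(g'_j)\,\bar g(X_s),\qquad\Sigma_2=\sum_{s,j}|I(s,j)|\,P(g''_j)\,\bar g(X_s),$$
$$\Sigma_3=\sum_{s,j}\sum_{u\in I(s,j)}g''_j(X_u)\,\bar g(X_s).$$
The sums run over $s\le m$ and $j\ge0$ with $2^j<s$.

When $p=\infty$, the functions $g''_j$ vanish, the diagonal sum is at most $\ell$, and only the term $\epsilon_j$ in (4.8) below remains. We therefore write the estimates for finite $p$. By (4.4) and (4.5),
$$\sum_{s=1}^m\mathbb E_0g^p(X_s)\le(1+\Phi)\ell. \tag{4.7}$$
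Since $\bar g^2\le g^p+2$, the diagonal sum has conditional expectation at most $C\ell$.

*Control of $\Sigma_1$.* Let $\mu$ be the conditional law of $X_s$ given $\mathcal M_{s-2^j}$. The positive and negative parts of $\mu-P$ have mass at most $\phi(2^j)$, and are dominated by $\mu$ and $P$ respectively. By Hölder's inequality,
$$|\mathbb E_{s-2^j}\bar g(X_s)|\le\phi(2^j)\theta_j+\phi(2^j)^{1/4}\big((\mu+P)((g''_j)^{4/3})\big)^{3/4}.$$
The variable $S_{I(s,j)}(g'_j)$ is $\mathcal M_{s-2^j}$-measurable. Since $g'_j\in\mathcal B_{2^j}$ and $|I(s,j)|\le2^j\le N$, (4.6) bounds its conditional fourth moment by $CV^44^j$.

Put $y_{s,j}=\mathbb E_0(g''_j)^{4/3}(X_s)+P((g''_j)^{4/3})$. Hölder's inequality with exponents $4$ and $4/3$, followed by (4.4), gives
$$\begin{aligned}\big|\mathbb E_0\big(S_{I(s,j)}(g'_j)\bar g(X_s)\big)\big|&\le CV2^{j/2}\big(\phi(2^j)\theta_j+\phi(2^j)^{1/4}y_{s,j}^{3/4}\big)\\&=CV\Big(\epsilon_j+\epsilon_j^{1/4}\big(\theta_j^{p-4/3}y_{s,j}\big)^{3/4}\Big).\end{aligned} \tag{4.8}$$
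The last bracket is at most $2\epsilon_j+\theta_j^{p-4/3}y_{s,j}$. As $\theta_j$ grows geometrically,
$$\sum_j\theta_j^{p-4/3}g^{4/3}\mathbf 1_{g>\theta_j}\le Cg^p .$$
Summing over $j$ and $s$, and using (4.7), we get $|\mathbb E_0\Sigma_1|\le CV\ell$.

*Control of $\Sigma_2$.* By (4.4), $\sum_{j:2^j<s}2^jP(g''_j)\le C\sqrt\ell$. By (4.5), $\sum_s|\mathbb E_0\bar g(X_s)|\le\Phi\sqrt\ell$. Hence $|\mathbb E_0\Sigma_2|\le C\ell$.

*Control of $\Sigma_3$.* Write $y=g(X_u)$. A term of $\Sigma_3$ vanishes unless $y>\theta_j$, which forces $y>1$ and $s-u<2y^{2p-2}$. Splitting $g$ at the level $y$ gives
$$\mathbb E_u\bar g(X_s)\le y\phi(s-u)+\mathbb E_u\big(g(X_s)\mathbf 1_{g(X_s)>y}\big).$$
We multiply this by $g''_j(X_u)\in[0,y]$ and sum over $s$. The first term gives at most $y^2\Phi(2y^{2p-2})^{1-r}\le2\Phi y^p$. By (4.7), it contributes at most $C\ell$.

For the second term, define for integers $a\ge0$
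$$A_a=\{2^a\le g<2^{a+1}\},\qquad W_a=2\cdot2^{(a+1)(2p-2)},\qquad\alpha_a=\sum_{s=1}^m\mathbb P(X_s\in A_a|\mathcal M_0).$$
Let $R_a(s)$ be the number of $u\ge1$ with $0<s-u<W_a$ and $X_u\in A_a$. The second term contributes at most
$$4\sum_{0\le a\le b}2^{a+b}\sum_{s=1}^m\mathbb E_0\big(\mathbf 1_{A_b}(X_s)R_a(s)\big). \tag{4.9}$$
By Markov's inequality and (4.5), for every $i$,
$$\sum_{i\le s\le i+W_a}\mathbb P(g(X_s)\ge2^a|\mathcal M_i)\le(W_a+1)2^{-ap}+\Phi W_a^{1-r}\le C2^{a(p-2)}.$$
Now $R_a(s)^3$ is at most six times the number of triples $u_1\le u_2\le u_3$ of indices counted by $R_a(s)$. Sum over $s$, $u_3$ and $u_2$ in turn, conditioning on $\mathcal M_{u_3}$, $\mathcal M_{u_2}$ and $\mathcal M_{u_1}$. For $b\ge a$, this gives
$$\sum_{s=1}^m\mathbb E_0\big(\mathbf 1_{A_b}(X_s)R_a(s)^3\big)\le C2^{3a(p-2)}\alpha_a .$$
By Hölder's inequality, the inner sum in (4.9) is at most $C2^{a(p-2)}\alpha_a^{1/3}\alpha_b^{2/3}$. With $z_a=2^{ap}\alpha_a$, expression (4.9) is therefore at most
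$$C\sum_{a\le b}2^{-(b-a)(2p/3-1)}z_a^{1/3}z_b^{2/3}\le C\sum_az_a\le C\ell .$$
Here we used $2p/3-1\ge1/3$ and (4.7). Thus $\mathbb E_0\Sigma_3\le C\ell$.

Altogether $\mathbb E_0S_m(g)^2\le CV\ell$. Hence $V\le C$, uniformly in $N$, and (4.6) completes the proof. ∎

*Proof of Proposition 4.5.* Let $g\ge0$, $\|g\|_p\le1$ and $\lambda\ge1$. If $\lambda>c\sqrt n$, then $-\lambda Z_n(g)\le\lambda\sqrt n\le\lambda^2/c$.

Otherwise, put $\ell=\lfloor c^2n/\lambda^2\rfloor\ge c^2n/(2\lambda^2)$ and $h=g\wedge t_\ell$. By (4.4), or trivially if $p=\infty$,
$$-\lambda Z_n(g)\le\lambda|Z_n(h)|+\lambda\sqrt{n/\ell}\le\frac{c|S_n(h)|}{\sqrt\ell}+\frac{\sqrt2\,\lambda^2}{c}.$$
Cut $[1,n]$ into $\lceil n/\ell\rceil\le1+2\lambda^2/c^2$ blocks of length at most $\ell$. Applying Lemma 4.6 conditionally on each block gives
$$\mathbb E\exp(c|S_n(h)|/\sqrt\ell)\le4^{1+2\lambda^2/c^2}.$$
This proves (4.1). ∎

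The new ingredient in this subsection is Lemma 4.6 for finite $p$. For $p=\infty$, Proposition 4.5 also follows from the exponential inequality of Peligrad, Utev and Wu [18]. Samson [21] proved a Bernstein inequality when the square roots of the classical $\phi$-mixing coefficients are summable. We claim no novelty for the $\mathbb L^2$ entropy theorem when the classical coefficients, which involve the whole future, are summable, since coupling is then available as in [9].

## 5 Empirical central limit theorems

**Theorem 5.1.** *Assume that $\beta(k)=O(1/k)$, and let $L$ be a complete $\mathcal L$-space. The following are equivalent:*

1. *For each $g\in L$, $Z_n(g)$ converges in distribution to a centered normal law.*
2. *Every class $\mathcal F\subset L$ satisfying (3.1) is a Donsker class.*

*If $\sum\beta(k)<\infty$, one may replace (3.1) by (3.2).*

*The rate is optimal. Let $b$ be a nonincreasing sequence in $(0,1]$ with $\sup_kkb(k)=\infty$. Then there is a stationary sequence with $\beta(k)\le b(k)$ for which, in $L=\mathbb L^2(P)$, assertion 1 holds and assertion 2 fails.*

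*Proof.* Assertion 2 applied to singletons gives assertion 1. The converse follows from Proposition 4.2 and Theorem 3.4. The example is in Section 7.2. ∎

So, at these rates, any ordinary central limit theorem valid on such a space yields a uniform one. We give two instances.

Let $\mu_k$ be the total variation measure of $P_{(X_0,X_k)}-P\otimes P$. Let $w_k$ be the sum of the densities of its two marginals with respect to $P$. Then $0\le w_k\le4$ and $Pw_k\le4\beta(k)$. Put $w=1+\sum_{k\ge1}w_k$. Since $|g(x)g(y)|\le(g(x)^2+g(y)^2)/2$, we have $|\mathrm{Cov}(g(X_0),g(X_k))|\le P(g^2w_k)/2$. Therefore
$$\mathbb EZ_n(g)^2\le P(g^2w). \tag{5.1}$$
Weighted bounds of this kind are due to Delyon [8] and Viennet [24].

**Corollary 5.2.** *The class $\mathcal F$ is Donsker in each of the following cases.*

1. *$\sum\beta(k)<\infty$, and $\mathcal F$ satisfies (3.1) or (3.2) in $\mathbb L^2(wP)$.*
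2. *$\beta(k)=O(1/k)$, the $\rho$-mixing (maximal correlation) coefficients of $X$ satisfy $\sum_j\rho(2^j)<\infty$, and $\mathcal F$ satisfies (3.1) in $\mathbb L^2(P)$.*

*Proof.* In the first case, $\mathbb L^2(wP)$ is a complete $\mathcal L$-space. Ibragimov's theorem [12] gives the central limit theorem for bounded functions when the strong mixing coefficients are summable. It extends to $\mathbb L^2(wP)$ by (5.1) and density.

In the second case, by [13], $\mathbb EZ_n(g)^2$ converges for every $g\in\mathbb L^2(P)$, and $Z_n(g)$ is asymptotically normal when the limit is positive. When the limit is zero, $Z_n(g)\to0$ in probability. Apply Theorem 5.1 in both cases. ∎

Let $Q_g$ be the decreasing rearrangement of $|g|$, and put $\beta(0)=1$. The bounds on $w_k$ give
$$P(g^2w)\le4\sum_{k\ge0}\int_0^{\beta(k)}Q_g^2(x)\,dx=4\|g\|_{2,\beta}^2 .$$
So the first case contains the central limit theorem of [9]. The improvement can be strict, as Section 7.1 shows. For a uniformly bounded class, the first case also applies as soon as
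$$\int_0^1\sqrt{\mathbb H(\mathcal F,x^2,\|.\|_{\mathbb L^1(wP)})}\,dx<\infty,$$
which is a condition of the type considered in [20].

**Theorem 5.3.** *Let $p\in[2,\infty]$ and $r=p/(2p-2)$, with $r=1/2$ for $p=\infty$.*

1. *Assume that $\sum k^{r-1}\phi_{\infty,1}(k)<\infty$, and that $\mathcal F$ satisfies (3.1) or (3.2) in $\mathbb L^p(P)$. Then $Z_n$ is asymptotically $\|.\|_p$-equicontinuous on $\mathcal F$ and converges weakly in $\ell^\infty(\mathcal F)$ to a tight limit. If $X$ is ergodic, $\mathcal F$ is a Donsker class.*
2. *Let $b$ be a nonincreasing sequence in $(0,1]$ that tends to zero, with $\sum k^{r-1}b(k)=\infty$. Then there are a stationary ergodic sequence with $\phi_{\infty,1}(k)\le b(k)$ and a function $g\in\mathbb L^p(P)$ such that $Z_n(g)$ is not bounded in probability.*

*Proof.* Let $g$ be bounded. Since $r\ge1/2$,
$$\sum_nn^{-3/2}\|\mathbb E_0S_n(g)\|_2\le C\|g\|_\infty\sum_kk^{-1/2}\phi(k)<\infty .$$
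Let $\mathcal I$ be the invariant $\sigma$-algebra of $X$. By Theorem 1.1 of Peligrad and Utev [17], the finiteness of this series has two consequences. First, $\mathbb E(Z_n(g)^2|\mathcal I)$ converges in $\mathbb L^1$ to some variable $\Gamma(g)$. Second, $Z_n(g)$ converges in distribution to $\sqrt{\Gamma(g)}\,G$, where $G$ is standard normal and independent of $\Gamma(g)$.

The map $g\mapsto\sqrt{\Gamma(g)}$ is a random seminorm. Lemma 4.6, applied to $g_\pm/\|g\|_p$ with $m=\ell=n$ large, gives $\mathbb E\Gamma(g)\le C\|g\|_p^2$. So $\sqrt\Gamma$ extends by continuity to $\mathbb L^p(P)$. By Proposition 4.5, we also have $\sup_n\mathbb E|Z_n(g)|\le C\|g\|_p$. The convergence in distribution therefore extends to every $g\in\mathbb L^p(P)$.

The limits are symmetric, and they are normal when $X$ is ergodic. Assertion 1 now follows from Proposition 4.5 and Theorem 3.4. Assertion 2 is proved in Section 7.3. ∎

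Dedecker and Louhichi conjectured ([7], end of Section 4.4) that, for each positive integer $d$, asymptotic equicontinuity follows from $\sum k^{d-1}\phi_{\infty,d}(k)<\infty$ and (3.1) in $\mathbb L^{2d/(d-1)}(P)$. Here $\phi_{\infty,d}\ge\phi_{\infty,1}$ is the coefficient between the past and $d$ future observations.

**Corollary 5.4.** *The conjecture holds for every $d$. Moreover, its hypotheses can be weakened to $\sum\phi_{\infty,1}(k)<\infty$ and (3.1) in $\mathbb L^2(P)$.*

*Proof.* Take $p=2$ in Theorem 5.3, and use $\|.\|_2\le\|.\|_{2d/(d-1)}$. ∎

In the same way, $\mathbb L^2$ brackets suffice for tightness in all three $\phi$-mixing cases of Theorem 5.2 in [7], which required $\mathbb L^4$, $\mathbb L^{2b/(b-1)}$ and $\mathbb L^\infty$ brackets.

## 6 Chaining

We now prove Theorem 3.4. For $g\ge0$, Condition (L) gives $\mathbb E|Z_n(g)|=2\mathbb EZ_n(g)_-\le2C\|g\|$. Hence
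$$\mathbb E|Z_n(g)|\le4C\|g\|\qquad\text{for all }g\in L. \tag{6.1}$$

**Nested brackets.** Under (3.2), take the partitions of Definition 3.2. Under (3.1), choose for each $j\geq0$ a minimal cover by brackets of size at most $2^{-j}$, and turn it into a partition. Let $\mathcal A_k$ be the common refinement of these partitions for $j\le k$.

In both cases, each cell $A\in\mathcal A_k$ lies in a bracket $[l_A,u_A]$. We intersect this bracket with those of the ancestors of $A$, and with $[-F,F]$ when an envelope is given. This does not increase its size. Write $l_kf$ and $u_kf$ for the ends of the bracket of the cell containing $f$, and put $\Delta_kf=u_kf-l_kf$. Then
$$l_kf\le l_{k+1}f\le f\le u_{k+1}f\le u_kf,\qquad\sup_f\|\Delta_kf\|\to0 .$$
In particular, $\mathcal F$ is totally bounded. Define
$$\eta_{n,k}=\sup_{f\in\mathcal F}\sum_{j\ge k}\Big(Z_n(u_jf-u_{j+1}f)_-+Z_n(l_{j+1}f-l_jf)_-\Big).$$
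This variable is measurable, being an increasing limit of maxima over finite sets.

**Lemma 6.1.** *For all $n$, $k$ and $f\in\mathcal F$,*
$$Z_n(l_kf)-\eta_{n,k}\le Z_n(f)\le Z_n(u_kf)+\eta_{n,k}.$$

*Proof.* For $J>k$,
$$Z_n(f)-Z_n(u_kf)=-\sum_{j=k}^{J-1}Z_n(u_jf-u_{j+1}f)-Z_n(u_Jf-f).$$
Since $0\le u_Jf-f\le\Delta_Jf$, we have $-Z_n(u_Jf-f)\le\sqrt n\,P(\Delta_Jf)$, which tends to zero as $J\to\infty$. This gives the upper bound. For the lower bound, argue in the same way with
$$Z_n(l_kf)-Z_n(f)=-\sum_{j=k}^{J-1}Z_n(l_{j+1}f-l_jf)-Z_n(f-l_Jf). \qquad ∎$$

**Lemma 6.2.** *The quantities $\sup_n\mathbb E\eta_{n,k}$ and $\sqrt{H(|\mathcal A_k|)}\,\sup_f\|\Delta_kf\|$ are finite and tend to zero as $k\to\infty$.*

*Proof.* The links $u_jf-u_{j+1}f$ and $l_{j+1}f-l_jf$ are nonnegative and bounded by $\Delta_jf$. As $f$ varies, each of them ranges over at most $|\mathcal A_{j+1}|$ functions.

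Assume (L) and (3.1), and put $h_i=1\vee\mathbb H(\mathcal F,2^{-i},\|.\|)$. Then
$$\mathbb E\eta_{n,k}\le2C\sum_{j\ge k}2^{-j}\sqrt{H(|\mathcal A_{j+1}|)},$$
and
$$\sum_{j\ge0}2^{-j}\sqrt{H(|\mathcal A_{j+1}|)}\le\sum_{j\ge0}2^{-j}\sum_{i\le j+1}\sqrt{h_i}\le4\sum_{i\ge0}2^{-i}\sqrt{h_i}<\infty .$$
Both assertions follow.

Assume (L\*) and (3.2), and put $\gamma_k=\sup_f\sum_{j\ge k}2^{j/2}\|\Delta_jf\|$. These numbers are finite and tend to zero. Links of norm zero contribute nothing, almost surely. Divide the other links by their norms, and assign those between levels $j$ and $j+1$ to the index $j+1$. The upper and lower links then form two admissible sequences, so $\mathbb E\eta_{n,k}\le2\sqrt2\,C\gamma_k$. The second quantity is at most $\gamma_k$. ∎

**Proof of assertion 1.** By Lemma 6.1,
$$\sup_f|Z_n(f)|\le\eta_{n,0}+\sum_{A\in\mathcal A_0}\big(|Z_n(l_A)|+|Z_n(u_A)|\big).$$
Apply (6.1) and Lemma 6.2.

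**Proof of assertion 2.** By Lemma 6.1, the oscillation of $Z_n$ on any cell of $\mathcal A_k$ is at most
$$\Omega_{n,k}=\max_{A\in\mathcal A_k}Z_n(u_A-l_A)_++2\eta_{n,k}.$$
Since $0\le u_A-l_A\le2F$, Condition (U) and Lemma 6.2 give, for every $\epsilon>0$,
$$\lim_{k\to\infty}\limsup_{n\to\infty}\mathbb P(\Omega_{n,k}>\epsilon)=0 .$$
Fix $k$ and $\delta$. For each pair of cells that contains a pair of functions at distance at most $\delta$, choose one such pair $(f_i,f'_i)$. Then
$$\sup_{\|f-f'\|\le\delta}|Z_n(f)-Z_n(f')|\le2\Omega_{n,k}+\sum_i|Z_n(f_i-f'_i)| .$$
By (6.1), the last sum has expectation at most $4C|\mathcal A_k|^2\delta$. Let $n\to\infty$, then $\delta\to0$, then $k\to\infty$.

**Proof of assertion 3.** Let $\mathcal G\subset L$ be finite. By linearity and the Cramér–Wold device, $(Z_n(g))_{g\in\mathcal G}$ converges in distribution to a symmetric vector $(G_g)_{g\in\mathcal G}$. The portmanteau theorem and Fatou's lemma give
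$$\limsup_n\mathbb P\Big(\max_{\mathcal G}Z_n(g)\ge t\Big)\le\mathbb P\Big(\max_{\mathcal G}(-G_g)\ge t\Big)\le\frac1t\liminf_n\mathbb E\max_{\mathcal G}Z_n(g)_- .$$
So (L) implies (U). A measurable envelope exists, for instance $\max_{A\in\mathcal A_0}(|l_A|\vee|u_A|)$. Weak convergence now follows from assertion 2 and the criterion recalled in Section 2. ∎

## 7 Appendix

We shall twice use the following coupling bound. Suppose that $(X'_s)_{s\ge k}$ is independent of $\mathcal M_0$ and coincides with $(X_s)_{s\ge k}$ outside an event of probability $\epsilon$. Then $\beta(k)\le2\epsilon$.

### 7.1 The one-sided condition is strictly weaker

Let $(U_s)$ be i.i.d. and uniform on $[0,1]$. Let $(\tau_s)$ be an independent i.i.d. sequence of positive integers with $\mathbb P(\tau_0>i)=(1+i)^{-3}$. Put $X_s=U_{\kappa(s)}$, where $\kappa(s)$ is the least $u\le s$ with $u+\tau_u>s$.

Discarding the indices $u\le0$ changes $(X_s)_{s\ge k}$ with probability at most $\sum_{i\ge k}(1+i)^{-3}$. Hence $\beta(k)\le k^{-2}$.

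The law of $(X_0,X_k)$ is a mixture of $P\otimes P$ and the uniform law on the diagonal, the latter with weight $\mathbb P(\kappa(0)=\kappa(k))>0$. So the function $w$ of Section 5 is a finite constant, whereas $\|.\|_{2,\beta}$ is not equivalent to $\|.\|_2$. By Corollary 5.2, the central limit theorem holds for each $g\in\mathbb L^2(P)$. By Proposition 4.2 and Theorem 3.4, (L\*) and (U) hold in $\mathbb L^2(P)$.

Suppose that (C1) and (C2) hold in $\mathbb L^2(P)$. Let $n=2(1+K)^3$ with $K$ a large integer, and put $m=m(n,1,n)$. If $m$ is finite, apply (C2) to $y\mathbf 1_{[0,y^{-2}]}$ with $y=m\vee1$. In all cases we obtain
$$m\ge v:=C_2^{-1}\sqrt{n/\log n}.$$
So (C1) applies to the $n$ functions $g_i=v(\mathbf 1_{I_i}-1/n)$, where the $I_i$ partition $[0,1]$ into equal intervals. It gives $\mathbb E\max_i|Z_n(g_i)|\le2C_1\sqrt{\log n}$.

Now let $E_s$ be the event that $\tau_s>K$ and $u+\tau_u\le s$ for all $u<s$. On this event, $X_s=\dots=X_{s+K}$. We have
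$$\mathbb P(E_s)=c(1+K)^{-3},\qquad c=\prod_{i\ge1}\big(1-(1+i)^{-3}\big)>0,$$
and $\mathbb P(E_s\cap E_{s'})\le(1+K)^{-6}$ for $s\ne s'$. By the second moment inequality, some $E_s$ with $1\le s\le n/2$ occurs with probability at least $c^2/(1+c)$. In that case
$$\max_iZ_n(g_i)\ge\frac{vK}{\sqrt n}=\frac{K}{C_2\sqrt{\log n}}.$$
Since $K$ is of order $n^{1/3}$, this contradicts the previous bound.

### 7.2 Optimality in Theorem 5.1

For $j\ge1$, put $d_j=16^j$ and choose an integer $q_j$ with $q_jb(q_j)\ge2^{j+1}d_j$. In particular, $q_j\ge4d_j$.

Given $q$, define a sequence $Y$ of signs as follows. Take i.i.d. symmetric signs $(\varepsilon_s)$, and independently mark each integer with probability $q^{-2}$. Put $Y_s=\varepsilon_u$, where $u$ is the last marked integer in $(s-q,s]$, and $u=s$ if there is none.

For $k\ge1$, the variables $Y_0$ and $Y_k$ use the same sign only if $(k-q,0]$ contains a mark. Hence $0\le\mathbb E(Y_0Y_k)\le q^{-1}\mathbf 1_{k<q}$, and $\sum_{k\ge1}\mathbb E(Y_0Y_k)\le1$.

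Let $X$ have independent coordinate processes $Y^{j,a}$, for $j\ge1$ and $1\le a\le d_j$, where $Y^{j,a}$ is built with $q=q_j$. Then $P$ is the uniform law on a countable product of copies of $\{-1,1\}$. Erasing the marks at times $u\le0$ gives
$$\beta(k)\le2\sum_{j:\,q_j>k}\frac{d_j}{q_j}\le b(k).$$

Distinct Walsh functions of $X_0$ and $X_k$ are uncorrelated. The autocovariances of a nonconstant Walsh function are nonnegative and bounded by those of any of its factors. Therefore $\mathbb EZ_n(g)^2\le3\|g\|_2^2$. Walsh polynomials give bounded, finitely dependent sequences. By density, the central limit theorem holds for every $g\in\mathbb L^2(P)$.

Let $\mathcal F$ consist of the functions $2^{-j}x^{j,a}$, where $x^{j,a}$ are the coordinate maps. Its entropy with bracketing at size $x$ is $O(\log(1/x))$, even in the uniform norm. So (3.1) holds.

Fix $j$, drop it from the notation $q_j,d_j$, and put $n=\lfloor q^2/d\rfloor\ge4q$. For a given $a$, consider the event that $(-q,n]$ contains exactly one mark, and that this mark lies in $[1,n-q]$. Its probability is at least
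$$(n-q)q^{-2}\big(1-(n+q)q^{-2}\big)\ge\frac1{8d}.$$
Given such a configuration of marks, $\sum_{s=1}^nY_s$ is $q$ times a sign plus an independent symmetric variable. Hence
$$\mathbb P\big(|Z_n(x^{j,a})|\ge\sqrt d\big)\ge\frac1{16d}.$$
By independence over $a$, we have $\sup_{\mathcal F}|Z_n(f)|\ge2^j$ with probability at least $1-e^{-1/16}$. So $\mathcal F$ is not a Donsker class.

### 7.3 Optimality in Theorem 5.3

Put $\pi_j=b(2^j)-b(2^{j+1})$ for $j\ge1$, and $\pi_0=1-b(2)$. Since $b(2^j)=\sum_{i\ge j}\pi_i$, the hypothesis on $b$ implies that $\sum_j2^{jr}\pi_j=\infty$.

Take i.i.d. labels $(J_s)$ with law $(\pi_j)$, and independent i.i.d. symmetric signs $(\varepsilon_s)$. If $J_s=j\ge1$, let $Y_s$ be the sign of $\varepsilon_{s-1}+\dots+\varepsilon_{s-2^j+1}$. If $J_s=0$, let $Y_s=0$. The sequence $X_s=(J_s,Y_s)$ is stationary and ergodic. On $\{2^{J_k}\le k\}$, the variable $X_k$ depends only on variables with positive index. Hence
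$$\phi_{\infty,1}(k)\le\mathbb P(2^{J_0}>k)\le b(k).$$

Let $g(j,y)=v_jy$, where $(v_j)_{j\ge1}$ is nonnegative and finitely supported, and $v_0=0$. The sequence $g(X_s)$ is centered, bounded and finitely dependent. So $Z_n(g)$ is asymptotically normal, with variance $\sigma^2(g)=\lim\mathbb EZ_n(g)^2$. Taking the covariance with $n^{-1/2}\sum_{s=1}^n\varepsilon_s$, and using the Cauchy–Schwarz and Khintchine inequalities, we get
$$\sigma(g)\ge\sum_{j\ge1}\pi_jv_j\,\mathbb E|\varepsilon_1+\dots+\varepsilon_{2^j-1}|\ge\frac12\sum_{j\ge1}\pi_jv_j2^{j/2}.$$
The exponent conjugate to $p$ is $2r$, and $\sum_j\pi_j(2^{j/2})^{2r}=\infty$. By duality, $\sigma(g)$ is unbounded over such functions with $\|g\|_p\le1$.

If $Z_n(g)$ were bounded in probability for each $g\in\mathbb L^p(P)$, Lemma 4.3 would give $\sigma(g)\le t$ for all these functions. This is a contradiction. ∎
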